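\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ppn}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbW}{\mathbb{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\de}{\mathsf{d}}
\newcommand{\sph}{\mathsf{sph}}
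\newcommand{\Law}{\mathsf{Law}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\diag}{\mathsf{diag}}
\newcommand{\GOE}{\mathsf{GOE}}
\newcommand{\Airy}{\mathsf{Airy}}
\newcommand{\rsc}{\rho_{\mathrm{sc}}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}

\title{A short proof of the critical Sherrington--Kirkpatrick overlap limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 82B44; secondary 60B20, 60K35.}

\begin{document}

\begin{abstract}
Du and Huang proved that in the Ising and spherical Sherrington--Kirkpatrick models with
GOE disorder, no external field and inverse temperature $\beta=1$, the quenched law of
$N^{1/3}R_{1,2}$ converges to a random measure built from the $\Airy_1$ point process.
We give a short proof of this theorem, with the same limit and in the same iterated
$2$-Wasserstein metric.

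The original proof starts from sharp a priori tail bounds on the overlap, obtained in a
separate paper. We proceed in the opposite order. The spherical weak limit comes first, from a
change to polar coordinates and a crude bound on eigenvalue counts. Log-concavity then turns
this weak limit into the tail bound needed to pass to the Ising model. The proof assumes no
previous result on spin glasses. Its inputs are classical facts about the GOE and GUE,
and Pr\'ekopa's theorem.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction and main results}\label{s:intro}

Write $\bW\sim\GOE(N)$ for the symmetric $N\times N$ matrix whose entries on and above the
diagonal are independent centered Gaussians, of variance $2/N$ on the diagonal and $1/N$ above it.
Put $H_N(\bx)=\frac12(\bW\bx,\bx)$ and $R(\bx,\by)=(\bx,\by)/N$.
The Sherrington--Kirkpatrick (SK) model \cite{SK75} lives on the cube $\Sigma_N=\{\pm1\}^N$.
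Its spherical version \cite{KTJ76} lives on the sphere $S_N$ of radius $\sqrt N$, whose uniform
probability measure we call $\omega_N$. We work throughout at the critical inverse temperature
$\beta=1$, where the partition functions are
\[
  Z_N=2^{-N}\sum_{\bx\in\Sigma_N}e^{H_N(\bx)},\qquad
  Z_N^\sph=\int_{S_N}e^{H_N(\bx)}\,\de\omega_N(\bx).
\]
The brackets $\la\cdot\ra$ and $\la\cdot\ra^\sph$ average over independent samples
$\bx^1,\bx^2$ from the corresponding Gibbs measures, with $\bW$ fixed, and
$R_{1,2}=R(\bx^1,\bx^2)$. Our subject is the pair of random probability measures
\[
  \sM_N=\la\delta(N^{1/3}R_{1,2})\ra,\qquad \sM_N^\sph=\la\delta(N^{1/3}R_{1,2})\ra^\sph,
\]
where $\delta(x)$ is the point mass at $x$. They take values in the space $\cP_2(\R)$ of
probability measures with a finite second moment, which carries the $2$-Wasserstein metric
$\bbW_2$. Their laws lie in $\cP_2(\cP_2(\R))$, which carries the metric
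\[
  \cW_2(\zeta,\zeta')=\inf\big\{(\E\,\bbW_2^2(\mu,\mu'))^{1/2}:\ \mu\sim\zeta,\ \mu'\sim\zeta'\big\}.
\]

Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $\bW$, and let
$\chi_{N,k}=N^{2/3}(2-\lambda_k)$. For each fixed $\ell$,
\begin{equation}\label{e:airy}
  (\chi_{N,1},\dots,\chi_{N,\ell})\Rightarrow(\chi_1,\dots,\chi_\ell),
\end{equation}
where $\chi=(\chi_k)_{k\ge1}$ is the reflected $\Airy_1$ point process; see
\cite[Theorem 1.1]{RRV11}. Almost surely $\chi_k$ increases strictly to $+\infty$.
We give a new proof of the following theorem of Du and Huang.

\begin{thm}[{\cite[Theorem 1.1]{DH26b}}]\label{t:main}
Let $\fP_{a(\chi)}$ be the random measure of Definition~\ref{d:limit} below. Its law belongs to
$\cP_2(\cP_2(\R))$, and as $N\to\infty$,
\begin{enumerate}[label=(\alph*)]
  \item $\cW_2\big(\Law(\sM_N),\Law(\fP_{a(\chi)})\big)\to0$;
  \item $\cW_2\big(\Law(\sM_N^\sph),\Law(\fP_{a(\chi)})\big)\to0$.
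\end{enumerate}
\end{thm}

As in \cite{DH26b}, this settles Talagrand's conjecture \cite[Conjecture 11.7.5]{Tal11}.

\begin{cor}\label{c:main}
Both $N^{2/3}\E\la R_{1,2}^2\ra$ and $N^{2/3}\E\la R_{1,2}^2\ra^\sph$ converge to
$\E\int x^2\,\fP_{a(\chi)}(\de x)\in(0,\infty)$.
\end{cor}

The limit is constructed in two steps. The first attaches a measure to a deterministic
sequence. Let
\[
  \cA=\{a\in\ell^2:\ a_k\ge0\text{ for all }k,\ a_1a_2a_3>0\},\qquad
  T_a=\sum_{k\ge1}a_k(g_k^2-1),
\]
where $g=(g_k)_{k\ge1}$ has independent standard Gaussian entries. The set $\cA$ carries
the $\ell^2$ topology, and $\R^{\mathbb N}$ the product topology.

\begin{ppn}[Proved in \S\ref{s:pin}]\label{p:pin}
Let $a\in\cA$.
\begin{enumerate}[label=(\alph*)]
  \item As $\eps\downarrow0$, the law of $g$ given $|T_a|<\eps$ converges weakly to a probability
  measure $\nu_a$ on $\R^{\mathbb N}$.
  \item If every $a_k$ is positive, then $T_a$ and $\sum_{k>\ell}a_k(g_k^2-1)$ have bounded
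  continuous densities $f_a$ and $f_{a,>\ell}$. Under $\nu_a$, the first $\ell$ coordinates have
  density
  \begin{equation}\label{e:marginal}
    z\mapsto f_a(0)^{-1}\,f_{a,>\ell}\Big(-\sum_{k\le\ell}a_k(z_k^2-1)\Big)
  \end{equation}
  with respect to the standard Gaussian measure on $\R^\ell$.
  \item For independent $g^{(1)},g^{(2)}\sim\nu_a$, the series
  $\sum_k a_kg_k^{(1)}g_k^{(2)}$ converges almost surely and in $L^2$. Its law $\fP_a$ has no
  atoms, and $a\mapsto\fP_a$ is weakly continuous on $\cA$.
\end{enumerate}
\end{ppn}

The second step chooses the sequence. Put $d_k=\chi_k-\chi_1$ and $t_k=(3\pi k/2)^{2/3}$.

\begin{ppn}[Proved in \S\ref{s:edge}]\label{p:Psi}
Almost surely, $d_k/t_k\to1$, the limit
$\Xi=\lim_{\ell\to\infty}\big(\sum_{k=2}^\ell d_k^{-1}-\frac2\pi\sqrt{t_\ell}\big)$ exists, and
\begin{equation}\label{e:Psi}
  \Psi(z)=\frac1z+\Xi+\sum_{k\ge2}\Big(\frac1{z+d_k}-\frac1{d_k}\Big)
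\end{equation}
decreases strictly and continuously from $+\infty$ to $-\infty$ on $(0,\infty)$.
\end{ppn}

\begin{dfn}\label{d:limit}
Let $\Delta$ be the positive zero of $\Psi$, and let $a(\chi)=((\Delta+d_k)^{-1})_{k\ge1}\in\cA$.
The limit in Theorem~\ref{t:main} is the value $\fP_{a(\chi)}$ of the map in
Proposition~\ref{p:pin}(c).
\end{dfn}

Formulas \eqref{e:marginal} and \eqref{e:Psi} are the ones that define $\nu_a$ and $\Psi$ in
\cite{DH26b}, so this is the same random measure as there.

\subsection{Related work}

For fixed $\beta<1$ the overlap is Gaussian on the scale $N^{-1/2}$ \cite{GT02}.
Talagrand \cite[\S11.7]{Tal11} studied the approach to $\beta=1$ and predicted the scale
$N^{-1/3}$. The spherical model is a conditioned Gaussian, a viewpoint that goes back to
Berlin and Kac \cite{BK52}, and it can be analyzed through the spectrum of $\bW$
\cite{KTJ76,BL16}. Its overlap was treated just above the critical temperature by Nguyen and Sosoe
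\cite{NS19}, and below it by Landon and Sosoe \cite{LS22}, who constructed $\Xi$.

Comets \cite{Com96} compared the two models by averaging over the eigenvectors of $\bW$.
At criticality, Du and Huang \cite{DH26a} computed second moments reweighted by $Z_N^\sph$, and
proved that $Z_N/Z_N^\sph\to1$ and that $N^{1/3}|R_{1,2}|$ has a bounded exponential moment in
both models. They deduced Theorem~\ref{t:main} in \cite{DH26b}, using these results, several
edge estimates from \cite{LS22}, and eigenvalue rigidity \cite{EYY12}. We know of no other proof.
Related papers give another proof of the free energy variance asymptotics \cite{Che26}, extend the
comparison of partition functions to a window around $\beta=1$ \cite{CLSX26}, and transfer the
overlap limit to other disorder distributions, taking the Gaussian case as given \cite{Pei26}.

We keep three ideas of Du and Huang, and prove them again where they are used. The first is to
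write $\sM_N^\sph$ as $\fP_{a_N}$ and to show that $a_N$ converges in $\ell^2$ \cite{DH26b}.
The second is the reweighted overlap identity, together with the log-concavity of its kernel
\cite[Lemmas 2.1 and 3.3]{DH26a}. The third is the tensor identity that makes an annealed
comparison quenched \cite[\S3.2]{DH26b}. The next two subsections describe what we do differently.

\subsection{Proof ideas: the spherical model}

The constraint $T_a=0$ can be solved for the radius $a_1g_1^2+a_2g_2^2$, and in two dimensions
the resulting Jacobian is constant. So $\nu_a$ is obtained from independent variables by a
\emph{bounded} reweighting. This one formula covers finite and infinite sequences, and it makes
continuity in $a$ immediate. It replaces the Fourier inversion, Kolmogorov extension and coarea
arguments of \cite{DH26b}.

The convergence of $a_N$ needs much less than rigidity. Sums over the spectrum are integrals of
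the counting function against $(z+x)^{-2}$. Any counting error of order $x^\alpha$ with
$\alpha<1$ is therefore integrable. The bound ``variance at most mean'' for determinantal
processes already gives $\alpha=3/4$, and the rest is dominated convergence.

\subsection{Proof ideas: from the sphere to the cube}

The comparison requires exponential decay of a log-concave kernel on the scale $N^{-1/3}$.
In \cite{DH26a} this comes from a sharp lower bound on the kernel at the origin, which is the
main random matrix estimate of that paper (Proposition 3.1, proved in \S4 there).
We observe that no such estimate is needed. The rescaled kernel is nearly the density of
$\E\sM_N^\sph$, whose weak limit we already know. Even log-concave densities with a nondegenerate
weak limit are uniformly bounded and have uniform exponential tails.

It remains to control the second moment of $\sM_N$ on the event $Z_N<Z_N^\sph/2$. This event has
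probability $O(N^{-1/3})$, so a bound $|R_{1,2}|\le N^{-1/6-\eps}$ is enough, and we never need
the sharp Ising tail bound of \cite{DH26a}. We obtain the weaker bound from the ordinary second
moment of $Z_N$ and a lower tail estimate for $Z_N$, following the pattern of
\cite[\S11.7]{Tal11}. Convexity is known to yield strong lower tail estimates \cite{PV18,Che23};
for us Pr\'ekopa's theorem suffices.

\subsection{Organization}

\begin{itemize}
  \item \S\ref{s:pin} proves Proposition~\ref{p:pin} and expresses $\sM_N^\sph$ as $\fP_{a_N}$.
  \item \S\ref{s:edge} proves Proposition~\ref{p:Psi} and the weak convergence of $\sM_N^\sph$.
  \item \S\ref{s:cube} compares the moments of $\sM_N$ and $\sM_N^\sph$.
  \item \S\ref{s:main} deduces Theorem~\ref{t:main} and Corollary~\ref{c:main}.
\end{itemize}
Besides \eqref{e:airy} and textbook material, we use the facts (G1)--(G3) stated in
\S\ref{ss:count}, and Pr\'ekopa's theorem \cite{Pre73}: every marginal of a log-concave function
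on a Euclidean space is log-concave. Estimates are for all sufficiently large $N$. The positive
constants $c,C$ do not depend on $N$ and may change from line to line.

\section{Construction of the conditioned Gaussian}\label{s:pin}

In \S\ref{ss:polar} we construct $\nu_a$ explicitly. In \S\ref{ss:finite} we identify the
spherical Gibbs measure as a special case.

\subsection{Conditioning in polar coordinates}\label{ss:polar}

Let $\theta$ be uniform on $[0,2\pi)$ and independent of $g$. For $(a,s)\in\cA\times\R$, define
\begin{align*}
  r_{a,s}&=\Big(s+a_1+a_2-\sum_{k\ge3}a_k(g_k^2-1)\Big)_+,\\
  G_{a,s}&=\Big(\sqrt{r_{a,s}/a_1}\,\cos\theta,\ \sqrt{r_{a,s}/a_2}\,\sin\theta,\ g_3,\ g_4,\ \dots\Big),\\
  w_{a,s}&=\frac{\one\{r_{a,s}>0\}}{2\sqrt{a_1a_2}}
  \exp\Big(-\frac{r_{a,s}}2\Big(\frac{\cos^2\theta}{a_1}+\frac{\sin^2\theta}{a_2}\Big)\Big).
\end{align*}
The series converges almost surely and in $L^2$, since $a\in\ell^2$. Note that
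$0\le w_{a,s}\le(4a_1a_2)^{-1/2}$.

\begin{lem}\label{l:polar}
The variables $r_{a,s}$ and $w_{a,s}$ are continuous in probability as functions of $(a,s)$.
For every bounded continuous $F:\R^{\mathbb N}\to\R$ and every bounded interval $I$,
\begin{equation}\label{e:polar}
  \E\big[F(g)\one\{T_a\in I\}\big]=\int_I\E\big[w_{a,s}F(G_{a,s})\big]\,\de s,
\end{equation}
and the integrand is continuous in $(a,s)$.
\end{lem}

\begin{proof}
The expression whose positive part is $r_{a,s}$ is continuous in $L^2$ as a function of $(a,s)$.
It is almost surely nonzero because $a_3>0$. Hence $r_{a,s}$, $w_{a,s}$ and $G_{a,s}$ are
continuous in probability, and the integrand is continuous by bounded convergence.

Write $(\sqrt{a_1}g_1,\sqrt{a_2}g_2)=\sqrt r\,(\cos\vartheta,\sin\vartheta)$. With respect to
$\de r\,\de\vartheta/2\pi$ on $\{r>0\}$, the pair $(r,\vartheta)$ has density
\[
  \frac1{2\sqrt{a_1a_2}}\exp\Big(-\frac r2\Big(\frac{\cos^2\vartheta}{a_1}+\frac{\sin^2\vartheta}{a_2}\Big)\Big).
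\]
With $(g_k)_{k\ge3}$ fixed, $T_a=r-a_1-a_2+\sum_{k\ge3}a_k(g_k^2-1)$ is a translate of $r$.
Changing variables from $r$ to $s=T_a$ gives \eqref{e:polar}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:pin}]
Taking $F=1$ shows that $f_a(s)=\E w_{a,s}$ is a bounded continuous density of $T_a$.
Drop the subscript $s$ when $s=0$. Since $\E r_a\ge a_1+a_2>0$, we have $f_a(0)>0$.
Apply \eqref{e:polar} with $I=(-\eps,\eps)$, divide by $2\eps$, and let $\eps\downarrow0$.
This proves (a), with
\begin{equation}\label{e:nu}
  \int F\,\de\nu_a=\frac{\E[w_aF(G_a)]}{\E w_a}.
\end{equation}

For (b), the shifted sequence $(a_{\ell+k})_{k\ge1}$ lies in $\cA$, so $f_{a,>\ell}$ is bounded
and continuous too. If $F$ depends only on the first $\ell$ coordinates, then conditioning on
them gives
\[
  \frac1{2\eps}\E\big[F(g)\one\{|T_a|<\eps\}\big]
  \to\E\Big[F(g)f_{a,>\ell}\Big(-\sum_{k\le\ell}a_k(g_k^2-1)\Big)\Big],
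\]
which is \eqref{e:marginal}.

For (c), let primes denote an independent copy of $(\theta,g)$ and of the variables built from
it. The series in (c), evaluated at $(G_a,G_a')$, is
\[
  Q_a=\sqrt{r_ar_a'}\,\cos(\theta-\theta')+\sum_{k\ge3}a_kg_kg_k'.
\]
It converges almost surely and in $L^2$, and this survives reweighting by the bounded function
$w_aw_a'$. By \eqref{e:nu},
\[
  \int\phi\,\de\fP_a=\frac{\E[w_aw_a'\phi(Q_a)]}{(\E w_a)^2}
\]
for bounded measurable $\phi$. The variable $Q_a$ is continuous in probability as a function of
$a$, so the right side is continuous in $a$ when $\phi$ is also continuous. Finally,
$w_aw_a'>0$ forces $r_ar_a'>0$, and on that event $Q_a$ takes any given value with probability
zero because $\theta-\theta'$ has a density. Thus $\fP_a$ has no atoms.
\end{proof}

The space $(\cP_2(\R),\bbW_2)$ is separable and its closed balls are weakly closed. Hence weak
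continuity also shows that $a\mapsto\fP_a$ is Borel as a map into this space.

\subsection{The spherical Gibbs measure}\label{ss:finite}

Put $d_{N,k}=\chi_{N,k}-\chi_{N,1}$ and
\[
  \Psi_N(z)=\sum_{k=1}^N\frac1{z+d_{N,k}}-N^{1/3},\qquad z>0.
\]
This function decreases from $+\infty$ to $-N^{1/3}$, so it has a unique zero $\Delta_N$.
Define $a_N\in\cA$ by $a_{N,k}=(\Delta_N+d_{N,k})^{-1}$ for $k\le N$ and $a_{N,k}=0$ for $k>N$.

\begin{lem}\label{l:finite}
For $N\ge3$, we have $\sM_N^\sph=\fP_{a_N}$.
\end{lem}

\begin{proof}
Fix $\bW$ and work in its eigenbasis. Let $\bxi=(N^{1/3}a_{N,k}^{1/2}g_k)_{k\le N}$ and
$\gamma=\lambda_1+N^{-2/3}\Delta_N$. The $k$th coordinate of $\bxi$ has variance
$(\gamma-\lambda_k)^{-1}$, so $\bxi$ has density proportional to
$\exp(H_N(\bx)-\gamma\|\bx\|^2/2)$. Since $\sum_ka_{N,k}=N^{1/3}$, we have
$T_{a_N}=N^{-2/3}(\|\bxi\|^2-N)$. Conditioning on $|T_{a_N}|<\eps$ therefore confines $\bxi$ to a
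thin shell around $S_N$. As $\eps\downarrow0$, its law tends to the spherical Gibbs measure,
which is thus the law of $\bxi$ under $\nu_{a_N}$. For two independent copies,
$N^{1/3}R(\bxi^{(1)},\bxi^{(2)})=\sum_ka_{N,k}g_k^{(1)}g_k^{(2)}$.
\end{proof}

\section{Weak limit of the spherical overlap}\label{s:edge}

By \eqref{e:airy} and Skorokhod's theorem, we may place $\chi$ and the spectra for all $N$ on one
probability space so that $\chi_{N,k}\to\chi_k$ almost surely for every $k$. Adding independent
Haar eigenbases realizes the matrices $\bW$ on this space. We keep this coupling for the rest of
the paper and abbreviate $\fP=\fP_{a(\chi)}$. This section proves Proposition~\ref{p:Psi} and the
following statement.

\begin{ppn}\label{p:weak}
We have $\|a_N-a(\chi)\|_2\to0$ in probability. Consequently
$\int\phi\,\de\sM_N^\sph\to\int\phi\,\de\fP$ in $L^1$ for every bounded continuous $\phi$.
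\end{ppn}

\subsection{Eigenvalue counts}\label{ss:count}

Let $\rsc(\lambda)=\frac1{2\pi}\sqrt{(4-\lambda^2)_+}$. We use three facts about the
$N\times N$ GUE, normalized so that its entries have variance $1/N$.
\begin{enumerate}[label=(G\arabic*)]
  \item (Forrester--Rains \cite{FR01}.) Let $\bW'$ be an $(N+1)\times(N+1)$ GOE matrix,
  independent of $\bW$ and with the same entry variances as $\bW$. List the $2N+1$ eigenvalues of
  the two matrices together in decreasing order. Those in even positions have the law of the GUE
  spectrum.
  \item (G\"otze--Tikhomirov \cite{GT05}.) The expected number of GUE eigenvalues in
  $[\lambda,\infty)$ differs from $N\int_\lambda^\infty\rsc$ by at most an absolute constant.
  \item The variance of this number is at most its mean. This holds because the GUE spectrum is
  determinantal with a symmetric kernel \cite[\S4.2]{AGZ10}.
\end{enumerate}
For real $y$, define
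\[
  \bar n_N(y)=N\int_{2-yN^{-2/3}}^\infty\rsc(\lambda)\,\de\lambda,\qquad
  \bar n(y)=\frac2{3\pi}y_+^{3/2}.
\]
Then $0\le\bar n_N'(y)\le\bar n'(y)=\sqrt{y_+}/\pi$, and $\bar n_N\to\bar n$ pointwise.
The passage from GUE to GOE in the next proof follows \cite{OR10,DV11}.

\begin{lem}\label{l:count}
For all real $y$,
\[
  \big\|\#\{k:\chi_{N,k}\le y\}-\bar n_N(y)\big\|_{L^2}\le C(1+y_+)^{3/4}.
\]
\end{lem}

\begin{proof}
Let $A$ and $A'$ count the eigenvalues of $\bW$ and $\bW'$ in $[2-yN^{-2/3},\infty)$. By (G1),
$B=\lfloor(A+A')/2\rfloor$ has the law of the corresponding GUE count. The top left
$N\times N$ block of $\bW'$ has the law of $\bW$, so Cauchy interlacing gives
$0\le\E A'-\E A\le1$. Hence $|\E A-\E B|\le1$, and (G2) gives $|\E A-\bar n_N(y)|\le C$.
By independence, (G3) and (G2),
\[
  \Var(A)\le\Var(A+A')\le8\Var(B)+2\le8\,\E B+2\le C(1+\bar n(y)).\qedhere
\]
\end{proof}

For $x\ge0$, let $n_N(x)=\#\{k:d_{N,k}\le x\}$ and $n(x)=\#\{k:d_k\le x\}$. Denote the counting
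errors by $D_N=n_N-\bar n_N$ and $D=n-\bar n$.

\begin{lem}\label{l:L1}
We have
\[
  \int_0^\infty\frac{|D(x)|}{(1+x)^2}\,\de x<\infty\ \text{ almost surely},\qquad
  \int_0^\infty\frac{|D_N(x)-D(x)|}{(1+x)^2}\,\de x\to0\ \text{ in probability}.
\]
\end{lem}

\begin{proof}
The events $E_L=\{\sup_N|\chi_{N,1}|\le L\}$ have probability tending to one as $L\to\infty$.
On $E_L$, the number $n_N(x)$ lies between the counts of Lemma~\ref{l:count} at $y=x-L$ and
$y=x+L$. Also $\bar n_N(x+L)-\bar n_N(x-L)\le L\sqrt{x+L}$. Therefore
\[
  \|D_N(x)\one_{E_L}\|_{L^2}\le C_L(1+x)^{3/4}.
\]
Almost surely, $D_N(x)\to D(x)$ at every $x$ that is not one of the $d_k$. By Fubini, for almost
every $x$ this convergence holds almost surely. For such $x$, Fatou's lemma gives the same bound
for $D(x)$, and boundedness in $L^2$ gives $\E[|D_N(x)-D(x)|\one_{E_L}]\to0$. Since
$(1+x)^{3/4-2}$ is integrable, the first integral has finite mean on $E_L$. By dominated
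convergence, the mean of the second on $E_L$ tends to zero.
\end{proof}

\subsection{Convergence of the coefficients}

\begin{proof}[Proof of Proposition~\ref{p:Psi}]
Fix $\chi$ for which the first integral in Lemma~\ref{l:L1} is finite. Suppose that
$|n(x)/\bar n(x)-1|\ge\eta$ at a large point $x$, for some fixed $\eta>0$. Since $n$ is monotone,
$|D|\ge c_\eta x^{3/2}$ on an interval of length $c_\eta x$ with endpoint $x$. This interval
contributes a positive multiple of $\sqrt x$ to the integral, so $x$ is bounded. Thus
$n(x)/\bar n(x)\to1$. As $n(d_k)=k=\bar n(t_k)$, we get $d_k/t_k\to1$, and so
$\sum_{k\ge2}d_k^{-2}<\infty$.

For $z>0$ and $\ell\to\infty$,
\begin{align*}
  \int_0^\infty\frac{\min(n(x),\ell)}{(z+x)^2}\,\de x&=\sum_{k\le\ell}\frac1{z+d_k},\\
  \int_0^\infty\frac{\min(\bar n(x),\ell)}{(z+x)^2}\,\de x
  &=\int_0^{t_\ell}\frac{\sqrt x\,\de x}{\pi(z+x)}=\frac2\pi\sqrt{t_\ell}-\sqrt z+o(1).
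\end{align*}
Subtract these identities. Since $|\min(n,\ell)-\min(\bar n,\ell)|\le|D|$, dominated convergence
gives
\begin{equation}\label{e:Psi-int}
  \lim_{\ell\to\infty}\Big(\sum_{k\le\ell}\frac1{z+d_k}-\frac2\pi\sqrt{t_\ell}\Big)
  =\int_0^\infty\frac{D(x)}{(z+x)^2}\,\de x-\sqrt z.
\end{equation}
The series in \eqref{e:Psi} converges absolutely because $\sum_{k\ge2}d_k^{-2}<\infty$. Hence
$\Xi$ exists, and both sides of \eqref{e:Psi-int} equal $\Psi(z)$. From \eqref{e:Psi} we read off
$\Psi(0+)=+\infty$ and $\Psi'(z)=-\sum_{k\ge1}(z+d_k)^{-2}<0$. From \eqref{e:Psi-int} we read off
$\Psi(z)\to-\infty$ as $z\to\infty$.
\end{proof}

Since $\{\Delta<z\}=\{\Psi(z)<0\}$, the sequence $a(\chi)$ and the measure $\fP$ are measurable
functions of $\chi$.

\begin{proof}[Proof of Proposition~\ref{p:weak}]
By the subsequence criterion, we may assume that the convergence in Lemma~\ref{l:L1} is almost
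sure, and argue for a fixed realization. With $\eps=zN^{-2/3}$,
\[
  \int_0^\infty\frac{\bar n_N(x)}{(z+x)^2}\,\de x
  =N^{1/3}\int\frac{\rsc(\lambda)\,\de\lambda}{2+\eps-\lambda}
  =N^{1/3}\Big(1+\frac\eps2-\sqrt{\eps+\frac{\eps^2}4}\Big)=N^{1/3}-\sqrt z+o(1).
\]
Together with \eqref{e:Psi-int}, this shows that for every $z>0$,
\[
  \Psi_N(z)=\int_0^\infty\frac{D_N(x)}{(z+x)^2}\,\de x-\sqrt z+o(1)\to\Psi(z).
\]
These functions are strictly decreasing, so $\Delta_N\to\Delta$, and $a_N\to a(\chi)$
coordinatewise. They are also convex and differentiable, so $\Psi_N'\to\Psi'$ locally uniformly.
Hence
\[
  \|a_N\|_2^2=-\Psi_N'(\Delta_N)\to-\Psi'(\Delta)=\|a(\chi)\|_2^2.
\]
Convergence of the coordinates and of the norms implies convergence in $\ell^2$. The last
assertion follows from Lemma~\ref{l:finite}, Proposition~\ref{p:pin}(c) and bounded convergence.
\end{proof}

\section{Comparison of the sphere and the cube}\label{s:cube}

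Let $X_N=Z_N/Z_N^\sph$. For integers $j\ge0$, write
\[
  m_{N,j}=\int x^j\,\de\sM_N,\qquad m_{N,j}^\sph=\int x^j\,\de\sM_N^\sph.
\]
Both Gibbs measures are invariant under $\bx\mapsto-\bx$, so the odd moments vanish.
The following proposition contains all that we need about the two models.

\begin{ppn}\label{p:compare}
The following estimates hold.
\begin{enumerate}[label=(\alph*)]
  \item $\E\int e^{c|x|}\,\de\sM_N^\sph\le C$ for some $c>0$.
  \item For each even $j\ge0$, we have $\E[X_N^2m_{N,j}]\le C_j$ and
  \[
    \E\Big[\Big(X_N\sqrt{m_{N,j}}-\sqrt{m_{N,j}^\sph}\Big)^2\Big]\le C_jN^{-1/3}.
  \]
  In particular, $\E[(X_N-1)^2]\le CN^{-1/3}$.
  \item $\E[m_{N,2}\one\{X_N<1/2\}]\to0$.
\end{enumerate}
\end{ppn}

We set up the kernel in \S\ref{ss:kernel}, and prove the three parts in
\S\S\ref{ss:local}--\ref{ss:bad}.

\subsection{The reweighted overlap kernel}\label{ss:kernel}

The identities in this subsection are due to Du and Huang \cite{DH26a}. For $\bx,\by\in S_N$
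with $R(\bx,\by)=q$, set
\[
  J_N(q)=\E\big[e^{H_N(\bx)+H_N(\by)}(Z_N^\sph)^{-2}\big].
\]
By orthogonal invariance this depends only on $q$. The Gaussian variable $H_N(\bx)+H_N(\by)$ has
variance $N(1+q^2)$. Tilting by its exponential shifts $\bW$ by $(\bx\bx^\top+\by\by^\top)/N$,
a matrix with spectrum $1+q,1-q,0,\dots,0$. Regarding $Z_N^\sph$ as a function of the matrix, we
obtain $J_N(q)=e^{Nq^2/2}K_N(q)$, where
\[
  K_N(q)=e^{N/2}\,\E\Big[Z_N^\sph\big(\bW+\diag(1+q,1-q,0,\dots,0)\big)^{-2}\Big],\qquad q\in\R.
\]
The function $K_N$ is positive and even. It is finite because
$Z_N^\sph(\bW)\ge e^{\Tr(\bW)/2}$ by Jensen's inequality. Since $\log Z_N^\sph$ is a convex
function of the matrix, the integrand times the Gaussian density is log-concave in $(\bW,q)$.
By Pr\'ekopa's theorem, $K_N$ is log-concave. Hence so is its rescaling
\[
  \kappa_N(x)=(2\pi)^{-1/2}N^{1/6}K_N(N^{-1/3}x),
\]
which is in particular nonincreasing in $|x|$.

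The overlap of two independent uniform points has density $\rho_N$ on the sphere and mass
function $p_N$ on the cube, where
\[
  \rho_N(q)=\frac{\Gamma(N/2)}{\sqrt\pi\,\Gamma((N-1)/2)}(1-q^2)^{(N-3)/2},\qquad
  p_N(q)=2^{-N}\binom N{N(1+q)/2}.
\]
Let $h=2N^{-2/3}$ and $\Lambda_N=N^{1/3}+h\mathbb Z$. Writing $q=N^{-1/3}x$, define
\[
  u_N(x)=\sqrt{2\pi/N}\,\rho_N(q)e^{Nq^2/2}\quad(x\in\R),\qquad
  v_N(x)=\sqrt{\pi N/2}\;p_N(q)e^{Nq^2/2}\quad(x\in\Lambda_N),
\]
with the value zero when $|q|>1$. Expanding the Gibbs averages and using Fubini gives, for
$\phi\ge0$,
\begin{equation}\label{e:identities}
  \E\int\phi\,\de\sM_N^\sph=\int_\R\phi\,u_N\kappa_N\,\de x,\qquad
  \E\Big[X_N^2\int\phi\,\de\sM_N\Big]=h\sum_{x\in\Lambda_N}\phi(x)v_N(x)\kappa_N(x).
\end{equation}

\begin{lem}\label{l:stirling}
On their respective domains, $u_N(x)\le C$ and $v_N(x)\le Ce^{-Nq^4/24}$. Moreover,
$|u_N(x)-1|$ and $|v_N(x)-1|$ are at most $CN^{-1/3}(1+x^4)$.
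\end{lem}

\begin{proof}
Let $I(q)=\sum_{i\ge1}q^{2i}/(2i(2i-1))=q^2/2+q^4/12+\cdots$ be the binomial rate function.
Stirling's formula gives
\begin{align*}
  u_N(x)&=(1+O(N^{-1}))(1-q^2)^{(N-3)/2}e^{Nq^2/2}&&(|q|<1),\\
  v_N(x)&=(1+O(N^{-1}))(1-q^2)^{-1/2}e^{-N(I(q)-q^2/2)}&&(|q|\le1/2).
\end{align*}
For $1/2<|q|\le1$, Chernoff's bound $p_N(q)\le e^{-NI(q)}$ gives
$v_N(x)\le C\sqrt Ne^{-Nq^4/12}$. The two upper bounds follow. If $Nq^4\le1$, both displayed
expressions are $1+O(N^{-1}+q^2+Nq^4)=1+O(N^{-1}+Nq^4)$. If $Nq^4>1$, the same estimate holds
because $u_N$ and $v_N$ are bounded. Finally, $Nq^4=N^{-1/3}x^4$.
\end{proof}

\subsection{Localization from the weak limit}\label{ss:local}

\begin{lem}\label{l:local}
For all real $x$, we have $\kappa_N(x)\le Ce^{-c|x|}$.
\end{lem}

\begin{proof}
By \eqref{e:identities}, $u_N\kappa_N$ is the density of the probability measure $\E\sM_N^\sph$.
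By Proposition~\ref{p:weak} this converges weakly to $\E\fP$, which has no atom at zero. So we
can fix $0<\eta<M$ such that $\{\eta<|x|<M\}$ has mass at least $1/2$ under $\E\sM_N^\sph$ for
large $N$. Also $1/2\le u_N\le2$ on any fixed compact set for large $N$. Since $\kappa_N$ is
nonincreasing in $|x|$, it follows that for each fixed $L>0$ and large $N$,
\[
  L\kappa_N(L)\le\int_{-L}^Lu_N\kappa_N\le1,\qquad
  4M\kappa_N(\eta)\ge\int_{\eta<|x|<M}u_N\kappa_N\ge\frac12.
\]
Taking $L=\eta/2$ and using log-concavity,
\[
  \frac1{8M}\le\kappa_N(0)\le\frac{\kappa_N(\eta/2)^2}{\kappa_N(\eta)}\le\frac{32M}{\eta^2}.
\]
Taking $L=8eM$ gives $\kappa_N(L)\le\kappa_N(0)/e$. By log-concavity again,
$\kappa_N(x)\le\kappa_N(0)e^{1-|x|/L}$ for all $x$.
\end{proof}

Proposition~\ref{p:compare}(a) follows from this lemma, \eqref{e:identities} and the bound
$u_N\le C$.

\subsection{Comparison of moments}\label{ss:moments}

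\begin{proof}[Proof of Proposition~\ref{p:compare}(b)]
Take $\phi(x)=x^j$ in \eqref{e:identities}. By Lemmas~\ref{l:stirling} and~\ref{l:local}, both
right sides are at most $C_j$, and replacing $u_N$ and $v_N$ by $1$ changes them by
$O_j(N^{-1/3})$. What remains is the integral of $x^j\kappa_N(x)$ and a Riemann sum for it with
mesh $h$. This function is at most $C_j$ and is log-concave on each half-line, so its total
variation is at most $4C_j$. The sum and the integral thus differ by at most $4C_jh$, and
\begin{equation}\label{e:annealed}
  \big|\E[X_N^2m_{N,j}]-\E m_{N,j}^\sph\big|\le C_jN^{-1/3}.
\end{equation}

We now use the identity of \cite[\S3.2]{DH26b} in a single tensor degree. Let
\[
  \bb=\la(N^{-1/3}\bx^1)^{\otimes j}\ra,\qquad \bb^\sph=\la(N^{-1/3}\bx^1)^{\otimes j}\ra^\sph.
\]
Then $\|\bb\|^2=m_{N,j}$ and $\|\bb^\sph\|^2=m_{N,j}^\sph$. Moreover,
\[
  \E\big[X_N(\bb,\bb^\sph)\big]
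  =2^{-N}\sum_{\bx\in\Sigma_N}\int_{S_N}J_N(R(\bx,\by))\big(N^{1/3}R(\bx,\by)\big)^j\,\de\omega_N(\by).
\]
For every $\bx\in S_N$ the integral equals
$\int\rho_N(q)J_N(q)(N^{1/3}q)^j\,\de q=\E m_{N,j}^\sph$. Expanding the square, we find
\[
  \E\|X_N\bb-\bb^\sph\|^2=\E[X_N^2m_{N,j}]-\E m_{N,j}^\sph.
\]
The claim follows from \eqref{e:annealed} and the reverse triangle inequality. For $j=0$ both
moments equal $1$, which gives the bound on $X_N-1$.
\end{proof}

\subsection{The exceptional event}\label{ss:bad}

The next lemma is far from sharp, but any exponent larger than $1/6$ would serve.

\begin{lem}\label{l:crude}
We have $\E\la\one\{|R_{1,2}|>N^{-2/11}\}\ra\le N^{-1}$.
\end{lem}

\begin{proof}
Let $Y=e^{-N/4}Z_N$, so that $\E Y=1$. For $\phi\ge0$, Lemma~\ref{l:stirling} gives
\begin{equation}\label{e:second}
  \E\big[Y^2\la\phi(R_{1,2})\ra\big]=\sum_qp_N(q)e^{Nq^2/2}\phi(q)
  \le CN^{-1/2}\sum_qe^{-Nq^4/24}\phi(q),
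\end{equation}
where $q$ runs over $\{-1,-1+2/N,\dots,1\}$. In particular, $\E Y^2\le CN^{1/4}$.

Let $F(t)=\P(\log Y\le t)$. The set $\{(\bW,t):\log Y\le t\}$ is convex, so $F$ is log-concave by
Pr\'ekopa's theorem. The Paley--Zygmund and Markov inequalities give
\[
  F(-1)\le1-cN^{-1/4},\qquad F(\log N)\ge1-N^{-1}.
\]
Hence the chord of $\log F$ over $[-1,\log N]$ has slope at least $cN^{-1/4}/\log N$. By
concavity, $\log F$ lies below the extension of this chord on $(-\infty,-1]$. For
$t=N^{1/4}\log^3N$ we obtain $F(-t)\le e^{-c\log^2N}$.

Outside the event $\{\log Y\le-t\}$ we have $1\le e^{2t}Y^2$. Using \eqref{e:second} once more,
\[
  \E\la\one\{|R_{1,2}|>N^{-2/11}\}\ra\le e^{-c\log^2N}+C\sqrt N\exp\big(2t-N^{3/11}/24\big).
\]
This is at most $N^{-1}$ for large $N$, since $3/11>1/4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:compare}(c)]
Part (b) gives $\P(X_N<1/2)\le CN^{-1/3}$. Since $|R_{1,2}|\le1$, Lemma~\ref{l:crude} yields
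\[
  \E[m_{N,2}\one\{X_N<1/2\}]\le N^{2/3}\big(N^{-4/11}\,\P(X_N<1/2)+N^{-1}\big)\le CN^{-1/33}.\qedhere
\]
\end{proof}

\section{Convergence of the overlap distributions}\label{s:main}

\begin{proof}[Proof of Theorem~\ref{t:main} and Corollary~\ref{c:main}]
We work on the coupling of \S\ref{s:edge}. Since $\E\sM_N^\sph$ converges weakly to $\E\fP$,
Proposition~\ref{p:compare}(a) implies $\E\int e^{c|x|}\,\de\fP\le C$. Hence
$\Law(\fP)\in\cP_2(\cP_2(\R))$, and almost surely $\fP$ is determined by its moments
$m_j=\int x^j\,\de\fP$.

By these two exponential bounds, truncating $x^j$ at a large level changes $m_{N,j}^\sph$ and
$m_j$ by an amount that is small in $L^1$, uniformly in $N$. So Proposition~\ref{p:weak} gives
$m_{N,j}^\sph\to m_j$ in $L^1$ for every $j$. By Proposition~\ref{p:compare}(b), $X_N\to1$ in
probability, and then $m_{N,j}\to m_j$ in probability for even $j$. For odd $j$, all of these
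moments are zero.

Every subsequence therefore has a further subsequence along which, almost surely, all moments of
$\sM_N$ and of $\sM_N^\sph$ converge to those of $\fP$. By the method of moments, both measures
then converge weakly to $\fP$. Weak convergence together with convergence of second moments is
convergence in $\bbW_2$ \cite[Theorem 6.9]{Vil09}. Thus
\begin{equation}\label{e:in-prob}
  \bbW_2(\sM_N,\fP)\to0\quad\text{and}\quad\bbW_2(\sM_N^\sph,\fP)\to0\quad\text{in probability}.
\end{equation}

The sequence $m_{N,2}^\sph$ is uniformly integrable because it converges in $L^1$. The sequence
$m_{N,2}$ is uniformly integrable as well. Indeed, its part on $\{X_N<1/2\}$ tends to zero in
$L^1$ by Proposition~\ref{p:compare}(c), while
\[
  \E\big[m_{N,2}^2\one\{X_N\ge1/2\}\big]\le4\,\E[X_N^2m_{N,4}]\le C
\]
by Jensen's inequality and Proposition~\ref{p:compare}(b). Now
$\bbW_2^2(\sM_N,\fP)\le2m_{N,2}+2m_2$, and likewise on the sphere. So \eqref{e:in-prob} improves to
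\[
  \E\,\bbW_2^2(\sM_N,\fP)\to0,\qquad \E\,\bbW_2^2(\sM_N^\sph,\fP)\to0.
\]
These expectations bound the squares of the two $\cW_2$ distances in Theorem~\ref{t:main}, which
proves the theorem. Uniform integrability also shows that $\E m_{N,2}$ and $\E m_{N,2}^\sph$
converge to $\E m_2<\infty$. This limit is positive because $\fP$ has no atoms, and the corollary
follows.
\end{proof}

\end{document}
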